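# Memory or Batch Size: The Round Complexity of Compositional Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ComFedL algorithm of Huang and Li removes the $n$ dual weights of distributionally robust federated learning (FL) by writing the objective as a composition, but its analysis needs large mini-batches. We prove that no algorithm can cheaply avoid both the weights and the large batches. Suppose that $m$ random devices take part in each round, each draws $b$ samples, and $M$ bits survive between rounds. For KL regularization $\gamma$ and loss noise $\sigma$, the number of rounds needed to find a stationary point is, up to logarithms, at least
$$\frac nm\Big(1+\frac{\sigma^2}{b\gamma^2}\Big)\max_{M\le K\le n}\exp\Big(\frac12\Big(\sqrt{2\ln\tfrac KM}-\frac{\gamma\sqrt b}{\sigma}\ln K\Big)_+^2\Big).$$
This holds for one-dimensional linear losses and arbitrary local computation. We also give an algorithm for nonconvex losses with the same dependence on $n,m,b,M$ and $\sigma$. For small batches, memory times total samples must be $\tilde\Omega(n^2\sigma^2/\gamma^2)$. We prove a corresponding pair of bounds for the worst-device loss.

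## 1 Introduction

We consider $n$ devices with losses $f^i(w)=\mathbb E_{\xi\sim\mathcal D_i}[f^i(w;\xi)]$ and the robust FL problem
$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\max_{r}\sum_{i=1}^n\big(r_if^i(w)-\gamma r_i\ln(nr_i)\big)=\gamma\ln\Big(\frac1n\sum_{i=1}^ne^{f^i(w)/\gamma}\Big),\tag{1}$$
where $r$ ranges over the simplex. Huang and Li [1] drop the logarithm and apply their ComFedL algorithm to
$$\min_w\ \frac1n\sum_{i=1}^ne^{f^i(w)/\gamma}.\tag{2}$$

The two forms have different costs. The minimax form has unbiased single-sample gradients, but it carries one weight per device. ComFedL stores only the model, but its $O(1/\sqrt T)$ guarantee uses batches of size proportional to the iteration count $T$. We ask whether a better estimator, local solver or server rule can make both costs small.

**Definition 1.** An *$(S,m,b,M)$-algorithm* has a state of $M$ bits and runs for $S$ rounds. In each round, a fresh uniformly random set of $m$ devices is drawn, and each of them draws $b$ fresh samples. The new state is any randomized function of the round number, the old state, the identities of these devices, and their sampled functions $f^i(\cdot\,;\xi)$. The output is a function of the final state.

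Computation and communication within a round are unlimited. The budget $M$ counts everything that survives a round, wherever it is stored. ComFedL with $\tau$ local steps of batch size $b_0$ has $b=\tau b_0$, and its state is one finite-precision model.

Let $\nu=\sigma/\sqrt b$ be the noise level of a mini-batch loss. For real $K\ge M$ and $\mu>0$, define
$$\psi(K,\mu)=\exp\Big(\tfrac12\big(\sqrt{2\ln(K/M)}-\mu\big)_+^2\Big),\qquad \Psi=\max_{M\le K\le n}\psi\Big(K,\frac{\gamma\ln K}{\nu}\Big).$$
The round complexity of (1) is governed by
$$R_{\rm KL}=\frac nm\Big(1+\frac{\nu^2}{\gamma^2}\Big)\Psi .$$

### 1.1 Applications

**1) Worst-device learning.** Problem (1) is a surrogate for
$$\min_{\|w\|\le D}F_{\max}(w),\qquad F_{\max}(w)=\max_if^i(w).\tag{3}$$
It is suggested in [1] that other increasing functions could replace the exponential in (2). A lower bound for (3) limits all such choices at once. For accuracy $\delta$, the relevant quantity is
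$$R_{\max}=\frac nm\Big(1+\frac{\nu^2}{\delta^2}\Big)\psi\Big(n,\frac\delta\nu\Big).$$

**2) Robust meta learning.** The second application in [1] replaces $f^i(w)$ in (2) by $f^i(w-\alpha\nabla f^i(w))$. Our lower bound covers this objective too (Remark 1).

### 1.2 Contributions

1) We prove that every algorithm needs $\tilde\Omega(R_{\rm KL})$ rounds for (1) and (2), and $\tilde\Omega(R_{\max})$ rounds for (3) (Theorems 1 and 2).

2) We give algorithms with $\tilde O(M+d)$ bits that attain the bounds for (1) and (3), up to logarithms and an accuracy factor (Theorems 3 and 4). This factor does not depend on $n,m,b,M$ or $\sigma$, and it is constant on the instances of Theorem 1. We do not optimize it. The upper bounds require Gaussian loss noise, or sub-Gaussian noise with $b\ge C\ln^4n$.

3) We find the batch size at which limited memory stops mattering, including its constant when $M$ is a power of $n$ (Remark 2). For (1) with $M\le\sqrt n$, it is $\sigma^2/(2\gamma^2\ln M)$. For (3), it is $2\sigma^2\ln(n/M)/\delta^2$.

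## 2 Related Works

### 2.1 Distributionally Robust Federated Learning

Agnostic FL [2] and robust federated averaging [3] maintain $n$ dual weights. The method of [4] for the KL objective keeps a loss estimate on each device. For convex losses with constant scale parameters, (3) has sample complexity $\tilde\Theta(n/\delta^2)$ [5, 6]. The mirror descent method of [6] attains this with $m=n$, $b=1$ and $n$ weights. Theorem 2 strengthens the lower bound by a factor $\tilde\Omega(n/M)$ in that setting, so nearly linear memory is necessary for this rate.

### 2.2 Composition Stochastic Optimization

The bias of a compositional gradient can be controlled by keeping one estimator per block [7, 8], by multilevel Monte Carlo with occasional large batches [9], or by extrapolation [10]. Oracle lower bounds such as [11] allow unlimited memory and so do not measure the storage these approaches use. We know of no earlier lower bound for (1) or (3) that relates memory to the per-device batch size.

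### 2.3 Inference with Limited Memory

Information-based lower bounds for detecting planted signals appear in [12, 13, 14]. The proof closest to ours is the needle lower bound of Lovett and Zhang [15]. From it we take the idea of cutting a stream into random intervals that isolate the planted items. Our Lemma 1 is a weak form of Jayram's Hellinger inequality [16]. We combine these tools with a change of measure at an optimized Hölder exponent, which is sharp at every signal strength.

The closest upper bound is due to Amiraz, Krauthgamer and Nadler [17]. Their top-$L$ voting rule for sparse normal means uses about $\psi(n,\mu)$ machines, with $L$ in the role of $M$, and they leave the optimality of their tradeoff open. Our nomination step is a top-$L$ rule. We also use the classical Gumbel-max trick and Indyk's inclusion–exclusion argument for min-wise hashing [18].

**Notations.** Throughout, $n$ exceeds an absolute constant, $1\le M\le n$ and $\sigma>0$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $n$, $d$ and dimensionless ratios of the parameters. We write $x_+=\max(x,0)$ and $\mathsf h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. Recall that $\mathsf h^2\le\min(1,\mathrm{KL})$ and $\mathrm{TV}\le\sqrt{2\mathsf h^2}$.

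We have $1\le\psi\le K/M$. With $t=\sqrt{2\ln(K/M)}$ and $K\le n$,
$$0\le-\frac{\partial\ln\psi}{\partial\ln\mu}=\mu(t-\mu)_+\le\frac{\ln n}2,\qquad 0\le-\frac{\partial\ln\psi}{\partial\ln M}\le1.\tag{4}$$

## 3 Shortlist Federated Learning

The gradient of (1) is $\sum_i\pi_i\nabla f^i(w)$, where $\pi_i\propto e^{f^i(w)/\gamma}$. If the $E_i$ are independent standard exponential variables, the maximizer of $f^i(w)-\gamma\ln E_i$ has law $\pi$. Algorithm 1 searches for this maximizer and generates the $E_i$ from a short seed.

> **Algorithm 1: Shortlist FL**
>
> **Input:** $T$, step size $\eta$, error level $\beta$, and $w_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw a seed that defines offsets $o_i=-\gamma\ln E_i$.
> 2. Let $i_t$ be the output of Algorithm 2 on $(w_t,o)$.
> 3. Wait $\lceil\frac nm\ln\frac1\beta\rceil$ rounds. Set $v_t=\nabla f^{i_t}(w_t;\xi)$ at the first visit of $i_t$, or $v_t=0$ if there is none.
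> 4. Set $w_{t+1}=w_t-\eta v_t$.
>
> **Output:** a uniformly chosen iterate among $w_0,\dots,w_{T-1}$.

> **Algorithm 2: Search**
>
> **Input:** $w$, offsets $o$, list size $M_1$, and integers $J,n_v$.
>
> Repeat $J$ times:
> 1. *Nominate.* For $\lceil n/m\rceil$ rounds, each sampled device $i$ computes a report $Y$ of $f^i(w)$. Starting from an empty list, keep the $M_1$ largest values $Y+o_i$ with their identities.
> 2. *Verify.* Run $\lceil2n_vn/m\rceil$ rounds. Estimate each listed device's score by averaging its first $n_v$ values of (mini-batch loss $+\,o_i$). Drop it if it has fewer visits.
> 3. Retain only the device with the largest estimate so far, together with that estimate.
>
> **Output:** the retained device, or device 1 if there is none.

For Gaussian noise, the report $Y$ is the mini-batch loss. Lemma 3 defines it in general. The maximizer may need favorable noise to enter the list, and $\Psi$ measures how many repetitions this takes.

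## 4 Theoretical Analysis

We first bound the cost of locating one device with a raised loss. We then state the assumptions, derive the lower bounds, and analyze the algorithms.

### 4.1 A Key Lemma

We need the following comparison of Markov chains.

**Lemma 1.** Let $P,Q$ be the laws of two finite Markov chains with the same starting state and kernels $P_t,Q_t$. Put $a_t=\mathsf h^2(P_t(\cdot|Z_{t-1}),Q_t(\cdot|Z_{t-1}))$ and $H=\mathbb E_P\sum_ta_t$. Then $\mathrm{TV}(P,Q)\le4H^{1/3}$.

*Proof.* We may assume $0<H<1$. Set $a=H^{2/3}$. Let $Q'$ use $Q_t$ at step $t$ if $a_1+\dots+a_t\le a$, and $P_t$ otherwise. Put $a_t'=a_t$ in the first case and $a'_t=0$ in the second, so that $\sum_ta_t'\le a$ on every path.

The probability kernels $\sqrt{P_tQ_t'}/(1-a_t')$ define a path law $W$, and
$$1-\mathsf h^2(P,Q')=\mathbb E_W\prod_t(1-a_t')\ge1-a.$$
Thus $\mathrm{TV}(P,Q')\le\sqrt{2a}$. The laws $Q$ and $Q'$ agree outside $\mathcal E=\{\sum_ta_t>a\}$, so
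$$\mathrm{TV}(Q,Q')\le Q'(\mathcal E)\le P(\mathcal E)+\sqrt{2a}\le H/a+\sqrt{2a}.$$
Adding the two bounds gives $(1+2\sqrt2)H^{1/3}$. ∎

Suppose now that each sample is a real number. Under $\mathbb P_0$, all samples are $N(0,\sigma^2)$. Under $\mathbb P_j$, the samples of device $j$ are instead $N(\theta,\sigma^2)$, where $\theta>0$. Put $\mu=\theta/\nu$.

**Lemma 2.** Let $k\le n$, and let $A_1,\dots,A_k$ be sets such that each possible output lies in at most $k/2$ of them. Suppose that, for every $j\le k$, an $(S,m,b,M)$-algorithm outputs a point of $A_j$ with $\mathbb P_j$-probability at least $2/3$. Then, for every $K\in[M,10k]$,
$$S\ln^4(nS)\ge c\,\frac nm\,(1+\mu^{-2})\,\psi(K,\mu).$$

*Proof.* Put $q=m/n$ and $V=qS$. Since $\frac1k\sum_j\mathbb P_0(\text{output}\in A_j)\le\frac12$, some $\mathbb P_j$ is at total variation distance at least $1/6$ from $\mathbb P_0$. Device $j$ appears with probability at most $V$, and $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=V\mu^2/2$. Using Pinsker's inequality for the second bound, we get
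$$V\ge\frac16,\qquad V\ge\frac1{9\mu^2}.\tag{5}$$

*Step 1: independent participation.* Let $N\in[48S,96S)$ be a power of two. Consider $N$ rounds in which each device appears independently with probability $q$. Whenever at least $m$ appear, pass a uniform $m$-subset of them to the algorithm, until it has completed $S$ rounds. Including a counter, this simulation uses $M'=M+\lceil\log_2(S+1)\rceil$ bits.

Since $m$ is a median of $\mathrm{Bin}(n,q)$, each round is usable with probability at least $1/2$. By Markov's inequality, the simulation fails to finish with probability at most $1/24$. It therefore succeeds with probability at least $5/8$. From now on, $\mathbb P_0,\mathbb P_j$ refer to the simulation. Its final state $Z$ satisfies
$$\frac1k\sum_j\mathrm{TV}(\mathbb P_0^Z,\mathbb P_j^Z)\ge\frac18.\tag{6}$$

*Step 2: information in one interval.* For an interval $I$ of rounds, let $X_{j,I}$ record the visit times and samples of device $j$ in $I$. Let $Z^-,Z^+$ be the states before and after $I$. Let $P_I(\cdot|z)$ be the law of $Z^+$ when the simulation starts $I$ in state $z$ under $\mathbb P_0$. Let $Q_{j,I}(\cdot|z,x)$ be the same law with $X_{j,I}$ fixed to $x$. Define
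$$\chi_{j,I}(x)=\mathbb E_0\,\mathsf h^2\big(P_I(\cdot|Z^-),Q_{j,I}(\cdot|Z^-,x)\big)\in[0,1].$$
Under $\mathbb P_0$, the variables $Z^-,X_{1,I},\dots,X_{k,I}$ are independent. Writing $\mathrm I$ for mutual information, we obtain
$$\sum_j\mathbb E_0\chi_{j,I}(X_{j,I})\le\sum_j\mathrm I(X_{j,I};Z^+|Z^-)\le\mathrm I(X_{1,I},\dots,X_{k,I};Z^+|Z^-)\le M'.\tag{7}$$

*Step 3: combining intervals.* Let $\Pi_j$ be a partition of the rounds into intervals, which may depend on the visit times of device $j$. Fix the whole record $x$ of that device, which also fixes the partition.

Under $\mathbb P_j$ given $x$, the states at the interval endpoints form a Markov chain with kernels $Q_{j,I}(\cdot|\cdot,x_I)$. Under the unconditioned law $\mathbb P_0$, the states at the same times form a chain with kernels $P_I$. Apply Lemma 1 and average over $x$ and $j$. Convexity of total variation, Jensen's inequality and (6) give
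$$\frac1k\sum_j\mathbb E_j\sum_{I\in\Pi_j}\chi_{j,I}(X_{j,I})\ge2^{-15}.\tag{8}$$

It remains to transfer (7) from $\mathbb P_0$ to $\mathbb P_j$. Let $\Lambda$ be the likelihood ratio of $X_{j,I}$. Given $v$ visits in $I$,
$$\mathbb E_0[\Lambda^p\mid v]=e^{vp(p-1)\mu^2/2}.\tag{9}$$

*Step 4: the case $\mu\ge1/\ln n$.* Let $\Pi_j$ consist of the maximal dyadic intervals containing at most one visit of $j$. Apply Hölder's inequality jointly over the uniform index $j$ and its record. By (7), (9) and $\chi\le1$, for every $p\ge1$,
$$\frac1k\sum_j\mathbb E_j\big[\chi_{j,I};\ \text{at most one visit in }I\big]\le\Big(\frac{M'}k\Big)^{1-1/p}e^{(p-1)\mu^2/2}\le\frac{10M'}M\Big(\frac MK\Big)^{1-1/p}e^{(p-1)\mu^2/2}.$$
For $p=\max\{1,\sqrt{2\ln(K/M)}/\mu\}$, the right side equals $10M'/(M\psi(K,\mu))$.

An interval $I$ other than the root can belong to $\Pi_j$ only if its dyadic sibling contains a visit. That event is independent of $X_{j,I}$ and has probability at most $q|I|$. These bounds sum to $qN$ on each level of the tree. Hence (8) gives
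$$2^{-15}\le(1+qN\log_2N)\,\frac{10M'}{M\,\psi(K,\mu)}.$$
Since $V\ge1/6$ and $M'\le CM\ln(nS)$, it follows that $V\ln^2(nS)\ge c\,\psi(K,\mu)$. This proves the claim, because $1+\mu^{-2}\le2\ln^2n$.

*Step 5: the case $\mu<1/\ln n$.* Put $p=\ln n$ and $\lambda=(p\mu)^{-2}\ge1$. Cut the rounds into at most $1+2qN/\lambda$ fixed intervals of length at most $\lambda/q$. By (9), each interval satisfies
$$\mathbb E_0\Lambda^p\le\exp\big(\lambda(e^{p^2\mu^2/2}-1)\big)\le e.$$
By Hölder's inequality, it contributes at most $(M'/k)^{1-1/p}e^{1/p}\le e^2M'/k$ to (8).

If $e^2M'/k\le2^{-16}$, then (8) forces $V\ge c\lambda k/M'$. Otherwise $k\le CM'$, and the same inequality follows from (5). Finally,
$$\frac k{M'}\ge\frac{cK}{M\ln(nS)}\ge\frac{c\,\psi(K,\mu)}{\ln(nS)},$$
which completes the proof. ∎

### 4.2 Some Mild Assumptions

**Assumption 1.** Every $f^i(\cdot\,;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

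**Assumption 2.** For all $i,w$ and real $\lambda$, $\mathbb E\,e^{\lambda(f^i(w;\xi)-f^i(w))}\le e^{\lambda^2\sigma^2/2}$.

**Assumption 3.** We have $|f^i(0)|\le B$ for all $i$. For problem (1), also $F(0)-\inf F\le\Delta$.

**Assumption 4.** Either $f^i(w;\xi)-f^i(w)\sim N(0,\sigma^2)$ for all $i,w$, or $b\ge C_0\ln^4n$ for a sufficiently large constant $C_0$.

Assumption 1 is the condition on the inner functions in [1]. Assumption 2 strengthens their variance bound, so our lower bounds also hold under bounded variance. The constant $B$ affects only the length of stored numbers.

### 4.3 Lower Bound Analysis

**Theorem 1.** There is a family of one-dimensional instances with linear losses, satisfying Assumptions 1–4 with $L=0$, $\Delta=\gamma$ and $B=2\gamma\ln n$, that has the following property. If an $(S,m,b,M)$-algorithm outputs $w$ with $|F'(w)|\le G/2$ with probability at least $2/3$ on every instance, then
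$$S\ln^6(nS)\ge c\,R_{\rm KL}.$$

*Proof.* Choose $K$ attaining $\Psi$. If $K<20$, then $\Psi\le20$, and we replace $K$ by $20$ at the cost of a constant factor. Let $k$ be the largest even integer with $5k\le K$, so that $K\le10k$. Put $\theta=\gamma\ln(4k+1)\le\gamma\ln K$.

Instance $j\le k$ draws its samples from $\mathbb P_j$ and has losses
$$f^i(w;\xi)=\begin{cases}\gamma\ln n+(-1)^iGw+\xi,&i\le k,\\ \xi,&i>k.\end{cases}$$
Observing a sampled function is equivalent to observing $\xi$. With $z=(-1)^jGw/\gamma$,
$$e^{F(w)/\gamma}=\frac{9k}2e^z+\frac k2e^{-z}+1-\frac kn.$$
The first two terms sum to $5k$ at $z=0$, and their minimum is $3k$. Thus $F\ge0$ and $F(0)-\inf F\le\gamma\ln(5/3)<\gamma$.

By convexity, $z\ge0$ implies $|F'(w)|\ge\frac{4k}{5k+1}G>G/2$. A successful output therefore lies in $A_j=\{w:(-1)^jw<0\}$, and Lemma 2 applies. To finish, note that $\mu\le\gamma\ln K/\nu$. This gives $\psi(K,\mu)\ge\Psi/20$ and $1+\mu^{-2}\ge(1+\nu^2/\gamma^2)/\ln^2n$. ∎

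**Remark 1.** Since $F\ge0$, the derivative of (2) has magnitude at least $|F'|/\gamma$. So Theorem 1 holds for (2) with tolerance $G/(2\gamma)$. On these instances, one adaptation step lowers the first $k$ losses by $\alpha G^2$ and leaves the others unchanged. Adding $\alpha G^2$ to those $k$ losses gives the same bound for robust meta learning. There is no conflict with the rate in [1], whose constants bound derivatives of the exponential and grow with $n$ here.

**Theorem 2.** Let $\delta\le GD/2$ and $d=2\lceil\ln n\rceil^2$. Suppose that an $(S,m,b,M)$-algorithm solves (3) to accuracy $\delta$ with probability at least $2/3$, for all $G$-Lipschitz linear losses with additive $N(0,\sigma^2)$ noise. Then
$$S\ln^4(nS)\ge c\,R_{\max}.$$

*Proof.* Put $\kappa=1/\lceil\ln n\rceil$ and $\theta=\delta/(1-\kappa)\le GD$. Let $k\ge n/2$ be the largest multiple of $d$ not exceeding $n$. Assign the first $k$ devices evenly to coordinates $a(i)\in[d]$. Under $\mathbb P_j$, let
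$$f^i(w;\xi)=\xi-\theta w_{a(i)}/D\quad(i\le k),\qquad f^i(w;\xi)=\xi\quad(i>k).$$

At $w=De_{a(j)}$, all expected losses are nonpositive. A $\delta$-optimal point must therefore satisfy $\theta(1-w_{a(j)}/D)\le\delta$, that is, $w_{a(j)}\ge\kappa D$. A point of the ball has at most $\kappa^{-2}=d/2$ such coordinates. Hence Lemma 2 applies with $K=n$. By (4), replacing $\theta$ by $\delta$ changes its bound by a constant factor. ∎

### 4.4 Convergence Analysis

Nomination relies on upward fluctuations, so we need a lower tail estimate as well as an upper one. Devices with little noise add some. Let $\varphi(x)=\max\{e^{-x_+^2/2},1/n\}$.

**Lemma 3.** Under Assumptions 2 and 4, a device can compute from $b$ samples a report $Y$ with mean $f^i(w)$ and variance at most $4\nu^2$, such that
$$\Pr[Y-f^i(w)\ge x\nu]\le C\varphi(x)\quad(x\in\mathbb R),$$
$$\Pr[Y-f^i(w)\ge x\nu]\ge\frac{c\,e^{-x^2/2}}{1+x}\quad(0\le x\le3\sqrt{\ln n}).$$

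*Proof.* In the Gaussian case, take the mini-batch loss. Otherwise normalize $\sigma=1$ and put $\kappa=1/\ln n$. Estimate the loss variance $v\le1$ by averaging half the squared differences of $\lceil\kappa b\rceil$ disjoint pairs of samples. By Bernstein's inequality, the estimate $\hat v$ satisfies
$$\Pr[|\hat v-v|>\kappa]\le2e^{-c\kappa^3b}\le n^{-5}.$$
Add independent $N(0,(1-\hat v)_+)$ noise to each of the remaining $b'\ge b/2$ losses, and let $Y$ be their average. This gives the stated mean and variance.

Condition on a value of $\hat v$ within $\kappa$ of $v$. The centered summands are i.i.d. and sub-Gaussian with a constant parameter, and their variance is $1+O(\kappa)$. Their log moment generating function $g$ has a bounded third derivative on $[0,1]$. On that interval,
$$g(\lambda)=\tfrac{\lambda^2}2+O(\kappa\lambda^2+\lambda^3),\quad g'(\lambda)=\lambda+O(\kappa\lambda+\lambda^2),\quad g''(\lambda)=1+O(\kappa+\lambda).$$

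Let $W$ be their sum divided by $\sqrt{b'}$. For $0\le x\le3\sqrt{\ln n}$, the event of interest is $W\ge y$, where $y=x\sqrt{b'/b}$ and $y^2=x^2+O(1)$. For $\lambda=y/\sqrt{b'}$ we have $b'g(\lambda)=y^2/2+O(1)$, so Chernoff's bound gives the upper estimate.

Under exponential tilting by $\lambda$, the variable $W$ has mean $y+O(1)$ and variance in $[1/2,2]$, and the summands have bounded third moments. By the Berry–Esseen theorem, $W\in[y,y+\frac1{1+y}]$ with tilted probability at least $c/(1+y)$. On this event, the original law has density $e^{-yW+b'g(\lambda)}\ge ce^{-y^2/2}$ with respect to the tilted law. This gives the lower estimate.

The exceptional probability $n^{-5}$ is absorbed in the constants. The upper estimate extends to all $x$ by monotonicity. ∎

**Lemma 4.** Fix scores $y_i=f^i(w)+o_i$. Let $0\le u\le\sqrt{2\ln n}$, $\rho>0$ and $0<\beta\le1/10$. Suppose there are a set $\mathcal G$ of devices, a device $i^*\in\mathcal G$ and a level $\ell\le y_{i^*}+u\nu$ such that, for a sufficiently large $C$,
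$$C\sum_{i\notin\mathcal G}\varphi\Big(\frac{\ell-y_i}\nu\Big)\le M_1.\tag{10}$$
Run Algorithm 2 with
$$J=\Big\lceil C(1+u)e^{u^2/2}\ln\frac1\beta\Big\rceil,\qquad n_v=\Big\lceil C\Big(1+\frac{\nu^2}{\rho^2}\Big)\ln\frac{M_1J}\beta\Big\rceil.$$
With probability at least $1-\beta$, its output has score at least $\min_{i\in\mathcal G}y_i-2\rho$. This remains true if each value that is ranked or averaged is altered by at most $h=\frac12\min\{\rho,\nu/(1+u)\}$.

*Proof.* In one nomination step, $i^*$ appears with probability at least $1-1/e$. By Lemma 3 with $x=u+\frac1{1+u}$, its first value is at least $\ell+2h$ with probability at least $ce^{-u^2/2}/(1+u)$.

Condition on the visits and reports of $i^*$. Any other device appears in a given round with probability at most $2m/n$, so it has at most four expected visits. By Lemma 3 and (10), the expected number of values from outside $\mathcal G$ that reach $\ell$ is at most $M_1/2$. With probability at least $1/2$, there are fewer than $M_1$ such values.

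When these events all occur, only values that reach $\ell$ can outrank that of $i^*$, so the list contains a member of $\mathcal G$. By the choice of $J$, this happens in some repetition with probability at least $1-\beta/2$.

A listed device has fewer than $n_v$ verification visits with probability at most $e^{-n_v/4}$. Its sampling error exceeds $\rho/2$ with probability at most $2e^{-n_v\rho^2/(8\nu^2)}$. By a union bound, with probability at least $1-\beta/2$, all of the at most $M_1J$ estimates exist and are accurate to within $\rho$. The claim follows. ∎

**Lemma 5.** For every $w$ and $0<\beta\le1/10$, steps 1–2 of Algorithm 1 can produce a device whose law is within $6\beta$ of $\pi$ in total variation. They use an $\tilde O(1)$-bit seed, a list of size $M_1=\lceil CM\ln n\ln\frac1\beta\rceil$, and $\tilde O(R_{\rm KL}/\beta^2)$ rounds.

*Proof.* Put $t_0=\ln(1/\beta)$, $k_0=\lceil Ct_0\rceil$, $u=\sqrt{2\ln\Psi}$ and $\rho=\gamma\beta/2$.

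*The seed.* Choose a random polynomial $H$ of degree less than $k_0$ over a prime field of size $Q>n$. For the analysis, let $U_i=(H(i)+V_i)/Q$ with independent $V_i$ uniform on $(0,1)$. The variables $E_i=-\ln(1-U_i)$ are $k_0$-wise independent standard exponentials.

The algorithm uses $V_i=1/2$. Except with probability $\beta$, all $U_i$ lie in $[\frac\beta{2n},1-\frac\beta{2n}]$. The offset has derivative at most $\gamma/(U_i(1-U_i))$ in magnitude. So for $Q$ polynomial in $n$, $1/\beta$ and $1+\gamma/\nu$, the offset errors are at most $h/2$. Lemma 4 tolerates these errors together with rounding errors of $h/2$.

*The maximizer.* Put $T_i=E_i/\pi_i$. Then $y_i=y_0-\gamma\ln T_i$, where $y_0$ does not depend on $i$. Define the disjoint events
$$\mathcal W_i=\{T_i\le t_0,\ \ T_l>e^\beta T_i\text{ for all }l\ne i\}.$$
Given $T_i=t\le t_0$, the events $\{T_l\le e^\beta t\}$ are $(k_0-1)$-wise independent, and their probabilities sum to at most $2t_0$. By the Bonferroni inequalities, the probability that none occurs is within $(2t_0)^{k_0-1}/(k_0-1)!\le\beta^2$ of its fully independent value $e^{-(1-\pi_i)e^\beta t}$. Hence
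$$\Pr[\mathcal W_i]\ge\pi_i\int_0^{t_0}\big(e^{-e^\beta t}-\beta^2\big)\,dt\ge(1-3\beta)\pi_i.\tag{11}$$

*The competitors.* Set $\ell=y_0-\gamma\ln t_0+u\nu$. On $\mathcal W_i$ we have $\ell\le y_i+u\nu$. For any device $l$, writing $K=T_l/t_0$,
$$\frac{\ell-y_l}\nu=u+\frac{\gamma\ln K}\nu.$$
If $M\le K\le n$, the definition of $\Psi$ shows that this is at least $\sqrt{2\ln(K/M)}$. The term of device $l$ in (10) is then at most $M/K$. If $K>n$, it is at most $M/n$ by monotonicity. So the sum in (10) is at most $M+X$, where
$$X=\sum_l\min\{1,Mt_0/T_l\}\,\mathbf 1\{T_l\le nt_0\}.$$

The densities of the $T_l$ sum to at most one, so $\mathbb EX\le Mt_0(1+\ln n)$. The summands of $X$ lie in $[0,1]$ and are $k_0$-wise independent. Separating repeated indices gives $\mathbb EX^{s+1}\le(s+\mathbb EX)\,\mathbb EX^s$ for $s<k_0$. Markov's inequality then yields
$$\Pr[X>e(\mathbb EX+k_0)]\le e^{-k_0}\le\beta.$$
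Outside this event, (10) holds for our choice of $M_1$.

On $\mathcal W_i$, apply Lemma 4 with $\mathcal G=\{i\}$. All other scores are below $y_i-2\rho$, so a successful search returns $i$. The three failure events have total probability at most $3\beta$. Together with (11), this gives
$$\sum_i\big(\pi_i-\Pr[\text{output}=i]\big)_+\le6\beta.$$
The number of rounds is $O(Jn_vn/m)=\tilde O(R_{\rm KL}/\beta^2)$. ∎

**Theorem 3.** Under Assumptions 1–4, let $\varepsilon\le G$ and $L_F=L+G^2/\gamma$. Algorithm 1 can be run with $\tilde O(M+d)$ bits so that its output satisfies $\|\nabla F(w)\|\le\varepsilon$ with probability at least $2/3$, using
$$S=\tilde O\Big(R_{\rm KL}\cdot\frac{G^2}{\varepsilon^2}\Big(1+\frac{L_FG^2\Delta}{\varepsilon^4}\Big)\Big)\ \text{rounds}.$$

*Proof.* Choose
$$\beta=\frac\varepsilon{140G},\qquad\eta=\frac{\varepsilon^2}{20L_FG^2},\qquad T=1+\Big\lceil\frac{40\Delta}{\eta\varepsilon^2}\Big\rceil.$$
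Round each $v_t$ toward zero on a grid of mesh $\beta G/\sqrt d$. Then $\|v_t\|\le G$. The error in Lemma 5, a missed visit and the rounding together give
$$\|\mathbb E[v_t|w_t]-\nabla F(w_t)\|\le(12+1+1)\beta G=\varepsilon/10.$$

By smoothness of the losses and Hoeffding's lemma,
$$F(w+v)-F(w)\le\frac L2\|v\|^2+\gamma\ln\sum_i\pi_ie^{\langle\nabla f^i(w),v\rangle/\gamma}\le\langle\nabla F(w),v\rangle+\frac{L_F}2\|v\|^2.$$
Taking $v=-\eta v_t$ and telescoping, we obtain
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\varepsilon^2}{100}+L_F\eta G^2\le0.11\,\varepsilon^2.$$
The output therefore fails with probability at most $0.11$. Lemma 5 gives the number of rounds.

It remains to count bits. The iterates lie on a grid and have norm at most $\eta TG$, so each takes $\tilde O(d)$ bits. Along the run, $|f^i(w_t)|\le B+\eta TG^2$. By Chebyshev's inequality, with probability at least $0.99$, all of the at most $nS$ reports and mini-batch losses are within $20\nu\sqrt{nS}$ of their means. Each list entry, stored to precision $h/2$, then takes $\tilde O(1)$ bits. Aborting on overflow adds at most $0.01$ to the failure probability. ∎

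**Theorem 4.** Under Assumptions 1–4, suppose that the $f^i$ are convex and $\delta\le GD$. With $\tilde O(M+d)$ bits, problem (3) can be solved to accuracy $\delta$ with probability at least $2/3$ in $\tilde O(R_{\max}\cdot G^2D^2/\delta^2)$ rounds.

*Proof.* Put $\kappa=1/\ln n$, $\delta'=(1-\kappa)\delta$, $T=\lceil(86GD/(\kappa\delta))^2\rceil$, $\eta=D/(G\sqrt T)$ and $\beta=1/(100T)$. Run Algorithm 1 with zero offsets. Project each iterate onto the ball, round it toward zero with error at most $D/T$, and output the average iterate.

In Lemma 4, let $i^*$ be a worst device and take
$$\mathcal G=\{i:f^i(w_t)\ge F_{\max}(w_t)-\delta'\},\qquad u=\big(\sqrt{2\ln(n/M)}-\delta'/\nu\big)_+,$$
with $\ell=F_{\max}(w_t)+u\nu$ and $\rho=\kappa\delta/4$. Each term in (10) is at most $M/n$, so $M_1=\lceil CM\rceil$ suffices. By (4), $e^{u^2/2}\le C\psi(n,\delta/\nu)$. Thus each search takes $\tilde O(R_{\max})$ rounds.

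At a cost of $0.01$ in probability, we may analyze the run in which every selected device arrives. Let $w^*$ be optimal. With probability at least $0.99$, all searches succeed, and then
$$F_{\max}(w_t)-F_{\max}(w^*)\le\delta-\frac{\kappa\delta}2+\langle\nabla f^{i_t}(w_t),w_t-w^*\rangle.$$

Each rounding adds at most $4D^2/T$ to the squared distance from $w^*$. Telescoping these distances gives $\sum_t\langle v_t,w_t-w^*\rangle\le3GD\sqrt T$. The martingale $\sum_t\langle\nabla f^{i_t}(w_t)-v_t,w_t-w^*\rangle$ has increments bounded by $4GD$, so it is at most $40GD\sqrt T$ with probability at least $0.99$.

By convexity, the average iterate has error at most $\delta-\kappa\delta/2+43GD/\sqrt T\le\delta$. The bits are counted as in Theorem 3. ∎

**Remark 2.** By (4), a polylogarithmic change in $M$ changes $R_{\rm KL}$ and $R_{\max}$ by at most a polylogarithmic factor. So for $M\ge d$, the upper and lower bounds agree in $n,m,b,M$ and $\sigma$ up to logarithms. The formulas have three regimes.

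*Small batches.* If $b\le\sigma^2/(\gamma^2\ln^3n)$, taking $K=n$ gives $\Psi=\Theta(n/M)$. The total number of samples $mbS$ then satisfies
$$M\cdot mbS=\tilde\Omega(n^2\sigma^2/\gamma^2).$$
For (3), the same bound holds with $\delta$ in place of $\gamma$ when $b\le\sigma^2/(\delta^2\ln n)$.

*Intermediate batches.* Write $M=n^a$ and $b=2r\sigma^2/(\gamma^2\ln n)$, with fixed $0<a<1$ and $r>0$. Maximizing over $K=n^x$ gives $mR_{\rm KL}=\tilde\Theta(n^{1+\omega})$, where
$$\omega=\max_{a\le x\le1}\big(\sqrt{x-a}-x\sqrt r\big)_+^2=\begin{cases}(\sqrt{1-a}-\sqrt r)_+^2,&r\le\frac1{4(1-a)},\\[2mm] \dfrac{(1-4ar)_+^2}{16r},&r>\frac1{4(1-a)}.\end{cases}$$
In the second case, the hardest instance hides its special device among a polynomially small fraction of the population.

*Large batches.* For $M>1$, we have $\Psi=1$ exactly when
$$b\ge\begin{cases}\dfrac{\sigma^2}{2\gamma^2\ln M},&M\le\sqrt n,\\[3mm] \dfrac{2\sigma^2\ln(n/M)}{\gamma^2\ln^2n},&M\ge\sqrt n.\end{cases}$$
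For (3), the corresponding condition is $b\ge2\sigma^2\ln(n/M)/\delta^2$. When $M=n^a$, falling below either threshold by a constant factor costs a power of $n$.

**Remark 3.** Two features of Definition 1 matter, and ComFedL has both. First, participation is random. A server that selects devices can examine them one at a time with little memory, as in [19]. Second, $b$ is a cap on the samples drawn in one visit. A multilevel estimator is therefore measured by its largest batch.

## 5 Conclusion

Under random participation, the compositional approach to robust FL exchanges memory for batch size, and we determined the best possible exchange up to logarithms. Debiasing, local steps and other loss transformations cannot improve it. Two questions remain open: the optimal accuracy factors in Theorems 3 and 4, and the exact tradeoff when the loss noise has only bounded variance.
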